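# Loss of acceleration in $s$-step variants of gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numerical difficulties of the $s$-step Conjugate Gradient method of Chronopoulos and Gear are usually attributed to ill-conditioned Krylov bases. We show that, for every $s\ge2$, its block recurrence has an instability that no choice of basis removes. We use a worst-case model in which each block of directions may be perturbed by a relative amount $u\le 1/2$ in the energy norm. Whenever $\kappa\ge Cs^2\log^2(1/u)$, we construct a symmetric positive definite system with condition number at most $\kappa$ on which two rank-one errors force at least a constant times $\kappa/(s^2\log(1/u))$ iterations per digit, instead of order $\sqrt\kappa/s$. For $u\le1/(2\kappa)$ this is optimal up to the logarithm. Keeping $m$ blocks only replaces $\log(1/u)$ by $m+\log(1/u)$. In the same model, the classical method ($s=1$) keeps its accelerated rate down to accuracy $\varepsilon$ when $u\le c(\varepsilon^2/\kappa)^5$. If the products with the matrix are updated by recurrence and $\kappa\ge Cs^2$, a single error can be amplified exponentially in $\sqrt\kappa/s$ while the computed residual vanishes.

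*Keywords:* Iterative methods, $s$-step, Conjugate Gradient, Orthomin, Numerical stability, Krylov subspace

## 1. Introduction

On a parallel computer, inner products force the processors to synchronize. The $s$-step methods of Chronopoulos and Gear [1,2] reduce this cost by generating $s$ Krylov vectors at once and orthogonalizing them against the preceding block of directions. Alvarez-Dios, Cabaleiro and Casal [3] placed these methods in one family, the $s$-step General Orthogonalization Algorithm ($s$-GOA). They proved that, in exact arithmetic, one iteration reproduces $s$ iterations of the underlying method. They expected longer word lengths to contain the instabilities seen in practice, and left the stability analysis open.

The usual diagnosis of these instabilities is that the basis of each Krylov block becomes ill conditioned as $s$ grows. It suggests that a small $s$, a good basis and some extra digits will recover the behaviour of the Conjugate Gradient method (CG). Our aim is to show that, as a worst-case guarantee, this is false for the block recurrence of [1,3], already for $s=2$.

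Let $\kappa$ bound the condition number, and allow a relative error $u$, in the energy norm, in each block of directions. Suppose that $s\ge2$, $u\le1/(2\kappa)$, $\varepsilon\le1/4$ and $\kappa\ge Cs^2\log^2(1/u)$. We prove that the worst-case number $\mathcal N$ of iterations needed to reduce the error by the factor $\varepsilon$ satisfies

$$
\frac{c\,\kappa\log(1/\varepsilon)}{s^2\log(1/u)}\ \le\ \mathcal N\ \le\ \left\lceil\frac{2\kappa\log(1/\varepsilon)}{s^2}\right\rceil, \tag{1}
$$

with absolute constants $c$ and $C$. The upper bound is also the standard bound for restarting after every iteration. In the worst case, therefore, the stored block gains only a logarithmic factor over that bound. A guarantee of order $\sqrt\kappa/s$ iterations per digit requires $\log(1/u)$ to be at least of order $\sqrt\kappa/s$. For CG, order $\log(\kappa/\varepsilon)$ is enough.

The lower bound needs only two errors, and holds for every basis. While the errors are being committed, the blocks are well conditioned and their orthogonalization involves no severe cancellation. The errors are chosen adversarially: we do not claim that a particular rounding mode produces them.

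Section 2 gives the notation, the perturbation model and the earlier work. Section 3 studies a conserved quantity of the CG recurrences and treats $s=1$. Section 4 proves the lower bound, for the $s$-step Orthomin($m$) method. Section 5 considers recursively updated products. Section 6 transfers the lower bound to other members of the $s$-GOA family, and Section 7 contains the conclusions.

## 2. Background

Unless stated otherwise, $A$ is real symmetric positive definite, $\operatorname{cond}(A)\le\kappa$, and $x^*$ is the solution of $Ax=b$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|z\|_A=\langle z,Az\rangle^{1/2}$. The same symbols denote the induced matrix norms. We set $\mathcal K_s(A,z)=\operatorname{span}\{z,Az,\dots,A^{s-1}z\}$. The positive constants $c$ and $C$, and those in $O(\cdot)$, are absolute and may change between statements.

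**Algorithm 2.1** (*Perturbed $s$-step Orthomin($m$)*). Let $x_0$ be given.

**For** $i=0,1,2,\dots$ **Do**

$$
\begin{aligned}
g_i&=b-Ax_i,\qquad Q_i=\text{any basis of }\mathcal K_s(A,g_i),\\
\widehat P_i&=Q_i-\sum_{j=\max(0,i-m)}^{i-1}P_jW_j^{-1}P_j^tAQ_i,\\
P_i&=(I+F_i)\widehat P_i,\qquad W_i=P_i^tAP_i,\\
x_{i+1}&=x_i+P_iW_i^{-1}P_i^tg_i
\end{aligned}
$$

**EndFor.**

For $m=1$ and $F_i=0$ this is the $s$-step CG method, in the form of [3, Algorithm 3.2 and Eqs. (45)–(46)]. Linearly dependent columns, if any occur, are discarded.

**Definition 2.1.** Let $0<u<1$. A *$u$-perturbed run* is an execution of Algorithm 2.1 with $\|F_i\|_A\le u$ for all $i$.

Let $\widehat{\mathcal P}_i$ and $\mathcal P_i$ be the column spaces of $\widehat P_i$ and $P_i$, and let $\Pi_i$ be the $A$-orthogonal projector onto $\mathcal P_i$. Then

$$
\widehat{\mathcal P}_i=\Big(I-\sum_{j=\max(0,i-m)}^{i-1}\Pi_j\Big)\mathcal K_s(A,g_i),\qquad
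\mathcal P_i=(I+F_i)\widehat{\mathcal P}_i,\qquad
x^*-x_{i+1}=(I-\Pi_i)(x^*-x_i). \tag{2}
$$

**Observation.**

- By (2), the iterates do not depend on the bases $Q_i$.
- Krylov vectors, inner products and small linear systems are all computed exactly. This restriction strengthens a lower bound.
- Since $\|F_i\|\le\sqrt\kappa\,\|F_i\|_A$, replacing $u$ by $u/\sqrt\kappa$ makes the relative Euclidean error of every column at most $u$, in every basis.

The following estimate is the usual one for the restarted method [4], with the perturbation added.

**Lemma 2.1.** *Let $m=1$, $2\le s\le\sqrt\kappa$ and $u\le1/(2\kappa)$. Every $u$-perturbed run satisfies*

$$
\|x^*-x_{i+1}\|_A\le\Big(1-\frac{s^2}{2\kappa}\Big)\|x^*-x_i\|_A .
$$

**Proof.** Let $z$ be the $A$-orthogonal projection of $e=x^*-x_i$ onto $\widehat{\mathcal P}_i$. Both $e$ and $\widehat{\mathcal P}_i$ are $A$-orthogonal to $\mathcal P_{i-1}$. Hence $z$ is also the projection of $e$ onto $\mathcal P_{i-1}+\widehat{\mathcal P}_i$, which contains $\mathcal K_s(A,Ae)$. The Chebyshev bound and the inequality $T_s(1+x)\ge1+s^2x$ give

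$$
\|e-z\|_A\le\frac{\|e\|_A}{1+2s^2/\kappa}\le\Big(1-\frac{2s^2}{3\kappa}\Big)\|e\|_A .
$$

Finally, $(I+F_i)z\in\mathcal P_i$ and $\|F_iz\|_A\le u\|e\|_A\le s^2\|e\|_A/(6\kappa)$. □

We now recall the closest earlier work. The convergence of CG in finite precision was explained by Greenbaum [5]. Carson and Demmel [6,7] bounded the effects of rounding in $s$-step methods through the condition numbers of the individual bases. They treated a different formulation (see also [8]), which rebuilds each block from two vectors. Better bases remain the main remedy proposed for the Chronopoulos–Gear formulation; see [9] for a recent example.

Carson and Ma [10] observed, for $s$-step GMRES, that well conditioned blocks can form an ill conditioned basis when put together. The growth used below is a related effect. Amplification of local errors is also known to limit the attainable accuracy of three-term and pipelined CG [11–13]. Crowder and Wolfe [14] and Powell [15] showed that CG started with a wrong direction can converge only linearly. Knyazev and Lashuk [16] showed that a variable preconditioner can reduce CG to steepest descent. We know of no earlier result showing that errors as small as those in (1) can destroy the acceleration of an $s$-step method.

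## 3. A conserved quantity of the Conjugate Gradient recurrences

Given vectors $e_j$ and $t_j$, write

$$
r_j=Ae_j,\qquad \rho_j=\|r_j\|^2,\qquad E_j=\|e_j\|_A^2,\qquad I_j=\langle e_j,t_j\rangle-E_j\|t_j\|^2,
$$

and consider the recurrences

$$
\Delta_j=\|t_j\|_A^{-2},\qquad e_{j+1}=e_j-\Delta_jt_j,\qquad t_{j+1}=t_j+r_{j+1}/\rho_{j+1}. \tag{3}
$$

If $t_0=r_0/\rho_0$, they describe CG, and $I_0=0$. The identity $I_j=0$ is equivalent to the formula of Hestenes and Stiefel [17] for the decrease of the Euclidean error. The role of local orthogonality in such formulas is studied in [18], and related quantities are used in [19] to prove acceleration. We shall need (3) when $I_j\ne0$.

**Lemma 3.1.** *Suppose that $\langle r_j,t_j\rangle=1$, and define $\Delta_j$ and $e_{j+1}$ by (3). Then*

$$
\langle r_{j+1},t_j\rangle=0,\qquad E_{j+1}=E_j-\Delta_j,\qquad I_j=\langle e_{j+1},t_j\rangle-E_{j+1}\|t_j\|^2. \tag{4}
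$$

*In particular, $I_j\neq0$ implies $e_{j+1}\ne0$. If $e_{j+1}\ne0$ and $t_{j+1}$ is given by (3), then*

$$
\langle r_{j+1},t_{j+1}\rangle=1,\qquad \|t_{j+1}\|^2=\|t_j\|^2+1/\rho_{j+1},\qquad I_{j+1}=I_j .
$$

**Proof.** The vector $\Delta_jt_j$ is the $A$-orthogonal projection of $e_j$ onto $t_j$. This gives the first two identities in (4). The third follows by substituting $e_j=e_{j+1}+\Delta_jt_j$ and $E_j=E_{j+1}+\Delta_j$. The other assertions follow from (4) and $\langle e_{j+1},r_{j+1}\rangle=E_{j+1}$. □

The next lemma shows that a large negative value of $I_j$ slows the method down permanently.

**Lemma 3.2.** *Let $\mu=\|A^{-1}\|$, and let $\ell\ge w\ge1$ be integers. Suppose that (3) holds for $\ell-w\le j<\ell$, that $I_\ell\le-2\mu$, and that*

$$
\langle r_j,t_l\rangle=\begin{cases}1,&j\le l,\\0,&j>l\end{cases} \tag{5}
$$

*for $\ell-w\le j,l\le\ell$. Then (3) can be continued indefinitely, and:*

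(a) *For $j,l\ge\ell-w$ with $|j-l|\le w$, (5) holds, and $\langle t_j,At_l\rangle=0$ if $j\ne l$.*

(b) *$E_{n+w}\ge(1-2\mu/|I_\ell|)E_n$ for all $n\ge\ell$.*

**Proof.** By Lemma 3.1 the recurrences never terminate, and $I_n=I_\ell$ for $n\ge\ell$.

(a) Suppose that (5) holds for indices in $[n-w,n]$. For $n-w\le l<n$,

$$
\langle t_n,At_l\rangle=\langle t_n,r_l-r_{l+1}\rangle/\Delta_l=0 .
$$

Therefore $r_{n+1}=r_n-\Delta_nAt_n$ is orthogonal to $t_{n-w},\dots,t_n$. It is then orthogonal to $r_j=\rho_j(t_j-t_{j-1})$ for $n-w<j\le n$. For these $j$ we get $\langle r_j,t_{n+1}\rangle=\langle r_j,t_n\rangle=1$. Also $\langle r_{n+1},t_{n+1}\rangle=1$. Thus (5) holds on $[n+1-w,n+1]$, and induction applies. The displayed computation gives the $A$-orthogonality in each of these intervals.

(b) Put

$$
z=e_n-e_{n+w}=\sum_{j=n}^{n+w-1}\Delta_jt_j,\qquad D=E_n-E_{n+w}=\sum_{j=n}^{n+w-1}\Delta_j .
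$$

By (a), $\|z\|_A^2=D$, and $\langle t_j,t_n\rangle=\|t_n\|^2$ for $n\le j<n+w$. Hence

$$
D\|t_n\|^2=\langle z,t_n\rangle\le\sqrt{\mu D}\,\|t_n\|,
$$

so that $D\|t_n\|^2\le\mu$. On the other hand, $X=E_n\|t_n\|^2$ satisfies

$$
|I_\ell|=X-\langle e_n,t_n\rangle\le X+\sqrt{\mu X}.
$$

Since $|I_\ell|\ge2\mu$, this forces $X\ge|I_\ell|/2$. Consequently $D/E_n\le\mu/X\le2\mu/|I_\ell|$. □

For $s=1$, small errors cannot make $|I_j|$ large. The following theorem is in the spirit of [5]. We prove it so that $s=1$ and $s\ge2$ are compared in the same model.

**Theorem 3.1.** *Let $s=m=1$, $0<\varepsilon\le1/2$ and $u\le c(\varepsilon^2/\kappa)^5$, with $c$ sufficiently small. Every $u$-perturbed run reduces $\|x^*-x_i\|_A$ by the factor $\varepsilon$ within $\lceil6\sqrt\kappa\,\rceil\lceil\log_2(1/\varepsilon)\rceil$ iterations.*

**Proof.** Put $e_j=x^*-x_j$, and scale so that $\|A\|=E_0=1$. Let $a=\lceil6\sqrt\kappa\,\rceil$, $J=a\lceil\log_2(1/\varepsilon)\rceil$ and $\Theta=\sqrt\kappa/\varepsilon$. Then $J=O(\Theta)$ and $u\le c\,\Theta^{-10}$.

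Suppose that $E_J>\varepsilon^2$. For $j\le J$ we have $\Theta^{-2}\le\rho_j\le1$. Moreover, $|\langle r_j,z\rangle|\le\|z\|_A$ and $\|z\|\le\Theta\|z\|_A$ for every $z$.

The vector $\hat t_j=(I-\Pi_{j-1})r_j/\rho_j$, with $\Pi_{-1}=0$, spans $\widehat{\mathcal P}_j$. It satisfies $\langle r_j,\hat t_j\rangle=1$ and $\|\hat t_j\|_A\le\rho_j^{-1/2}\le\Theta$. Let $t_j\in\mathcal P_j$ be normalized by $\langle r_j,t_j\rangle=1$. Then

$$
t_j=\hat t_j+\xi_j,\qquad \|\xi_j\|_A=O(u\Theta)\|\hat t_j\|_A=O(u\Theta^2).
$$

The first two formulas of (3) hold, and $\rho_j/2\le\Delta_j\le1$.

Set $t_{-1}=0$ and $\nu_0=1$. Since $\Delta_{j-1}At_{j-1}=r_{j-1}-r_j$, we have $\hat t_j=r_j/\rho_j+\nu_jt_{j-1}$, where

$$
\nu_j=1-\langle r_j,r_{j-1}\rangle/\rho_j\quad(j\ge1),\qquad \|\nu_jt_{j-1}\|_A\le\Theta .
$$

Using $r_j/\rho_j=t_j-\xi_j-\nu_jt_{j-1}$ and $\langle\hat t_j,At_{j-1}\rangle=0$, we obtain

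$$
\langle r_{j+1},r_j\rangle/\rho_j=-\langle r_{j+1},\xi_j\rangle+\Delta_j\nu_j\langle\xi_j,At_{j-1}\rangle=O(u\Theta^3).
$$

Thus $\nu_j=1+O(u\Theta^5)$, and $\|t_j-t_{j-1}-r_j/\rho_j\|=O(u\Theta^7)$. Since $\|t_j\|=O(\Theta^2)$ and $\|e_j\|\le\Theta$, Lemma 3.1 gives, with $I_{-1}=0$,

$$
I_j=I_{j-1}+O(u\Theta^9),\qquad \|t_j\|^2=\|t_{j-1}\|^2+1/\rho_j+O(u\Theta^9).
$$

For small $c$, summation yields $|I_j|\le1$ and

$$
\|t_j\|^2\ge\frac12\sum_{l\le j}\frac1{\rho_l}\ge\frac14\sum_{l\le j}\frac1{\Delta_l}.
$$

Now $X=E_j\|t_j\|^2$ satisfies $X\le\sqrt{\kappa X}+1$, so $X\le3\kappa$. For $a\le j\le J$, the Cauchy–Schwarz inequality gives

$$
12\kappa\ge E_j\sum_{l=j-a}^{j-1}\frac1{\Delta_l}\ge\frac{a^2E_j}{E_{j-a}-E_j}.
$$

Hence $E_j\le E_{j-a}/4$. This implies $E_J\le\varepsilon^2$, a contradiction. □

## 4. The perturbed $s$-step Orthomin($m$) method

For $s\ge2$ the Lanczos recurrence is enforced only at indices that are multiples of $s$. We shall see that a defect at an intermediate index is reflected into the next block and multiplied by a ratio of Lanczos coefficients.

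The construction has three stages, of $p$ blocks each. In the first, a tiny defect doubles at every iteration. In the second it decays again, but leaves a large negative value of $I_j$. In the third there is no defect, and the hypotheses of Lemma 3.2 are reached.

### 4.1. The linear system

Fix $s\ge2$, an odd integer $p\ge3$ and a number $\delta>0$. Put

$$
h=1/s,\qquad w=ps,\qquad \ell=3ps .
$$

Block $i$ consists of the indices $is,\dots,is+s-1$. For $0\le i<3p$, let

$$
(L_i,R_i)=(1,2)\ \text{ if }i<p,\qquad (L_i,R_i)=(3,1)\ \text{ if }i\ge p .
$$

Set $\varphi_j=1$ when $s$ divides $j$. For $k=is$, define

$$
\begin{aligned}
&\varphi_{k+j}=L_i+jh(R_i-L_i)\quad(1\le j\le s-1),\\
&\beta_{k+1}=L_i,\qquad \beta_{k+j}=1\quad(2\le j\le s-1),\qquad \beta_{k+s}=R_i,
\end{aligned}
$$

with the two exceptions

$$
\beta_{ps}=h,\qquad \beta_{ps+1}=2h. \tag{6}
$$

With $\beta_0=0$, put, for $0\le j<\ell$,

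$$
\alpha_j=\frac{\beta_j\varphi_{j-1}+\beta_{j+1}\varphi_{j+1}}{\varphi_j},\qquad
\Delta_j=\frac1{\beta_{j+1}\varphi_j\varphi_{j+1}} .
$$

Each block $i<2p$ contains one defect. Its position is $n_i=is+s-1$ for even $i$, and $n_i=is+1$ for odd $i$. Its size is

$$
\delta_i=(-2)^{i-p+1}\delta\quad(i<p),\qquad \delta_i=-\tfrac12(-3)^{p-i}\delta\quad(p\le i<2p).
$$

Let $d_{n_i}=\delta_i$, and $d_j=0$ at all other indices. Finally, set

$$
\Gamma_j=\sum_{l\le j}\varphi_ld_l,\qquad \Gamma=\Gamma_\ell .
$$

**Lemma 4.1.** *Let $k=is$ with $1\le i\le2p$. It holds that:*

(a) *$\alpha_{k-j}=\alpha_{k+j}$ for $1\le j\le s-2$.*

(b) *$\beta_kd_{k-j}+\beta_{k+1}d_{k+j}=0$ for $1\le j\le s-1$, except when $i=2p$ and $j=s-1$.*

(c) *$1/9\le\Delta_j\le1$, except that $\Delta_{ps-1},\Delta_{ps}\in[s/6,s]$. The sum of the $\Delta_j$ over any block is at most $2s$.*

(d) *$|\Gamma_j|\le7\delta$ for all $j$, and $\Gamma\ge\delta/4$.*

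**Proof.** (a) By linearity, $\alpha_j=2$ whenever $s$ does not divide $j$, except that (6) gives $\alpha_{ps-1}=\alpha_{ps+1}=1$. These two indices are symmetric about $ps$. They are at distance at least $s-1$ from every other multiple of $s$.

(b) For $i<2p$, the positions $n_{i-1}$ and $n_i$ are symmetric about $k$. The ratio $\beta_k/\beta_{k+1}$ is $2$, $1/2$ or $1/3$ according as $i<p$, $i=p$ or $i>p$. In each case it equals $-\delta_i/\delta_{i-1}$. For $i=2p$, the only defect involved is at $k-s+1$.

(c) This follows from $1\le\varphi_j\le3$ and the values of the $\beta_j$.

(d) Summing two geometric series gives $\sum_l\varphi_l|d_l|\le4\delta+\frac94\delta$. Next,

$$
\varphi_{n_i}=(1-h)R_i+hL_i\ \ (i\text{ even}),\qquad \varphi_{n_i}=(1-h)L_i+hR_i\ \ (i\text{ odd}),
$$

and $\delta_{i-1}R_{i-1}+\delta_iL_i=0$ for $1\le i<2p$, $i\ne p$. The sum defining $\Gamma$ therefore telescopes:

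$$
\Gamma=h(\delta_0+\delta_{2p-1})+(1-h)(2\delta_{p-1}+3\delta_p)
=h\big(2^{1-p}-\tfrac12\,3^{1-p}\big)\delta+\tfrac12(1-h)\delta\ge\delta/4. \qquad\square
$$

Now fix $\tau\ge8640\,\ell$ and take $\delta=\sqrt\tau$. Let $q_0,\dots,q_\ell,f$ be the canonical basis of $\mathbb R^{\ell+2}$, and set

$$
v_j=q_j+d_jf,\qquad t_j=\sum_{l\le j}\varphi_lv_l,\qquad \bar t_j=\sum_{l\le j}\varphi_lq_l=t_j-\Gamma_jf,\qquad r_j=q_j/\varphi_j .
$$

The vectors $t_0,\dots,t_{\ell-1},\bar t_\ell,f$ form a basis. We can thus define a symmetric positive definite matrix $A$ by

$$
A^{-1}=\sum_{j<\ell}\Delta_j\,t_jt_j^t+\tau\,\bar t_\ell\bar t_\ell^{\,t}+\ell\tau\,ff^t. \tag{7}
$$

We take $b=q_0$ and $x_0=0$, and put $e_j=A^{-1}r_j$. In particular, $x^*=e_0$.

**Lemma 4.2.** *It holds that:*

(a) *The vectors $t_0,\dots,t_{\ell-1},\bar t_\ell,f$ are mutually $A$-orthogonal, with $\|t_j\|_A^2=1/\Delta_j$ and $\|f\|_A^2=1/(\ell\tau)$.*

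(b) *Relation (5) holds for $0\le j,l\le\ell$. For $j<\ell$ we have $e_{j+1}=e_j-\Delta_jt_j$ and*

$$
Av_j=-\beta_jq_{j-1}+\alpha_jq_j-\beta_{j+1}q_{j+1}. \tag{8}
$$

(c) *$\|A^{-1}\|\le135\,\ell\tau$ and $\|A\|\le400$.*

(d) *$E_\ell=\tau\ge E_0/2$ and $I_\ell\le-\tau^2/16$.*

**Proof.** (a) Formula (7) has the form $A^{-1}=VDV^t$, with $V$ nonsingular and $D$ diagonal. Hence $V^tAV=D^{-1}$.

(b) Relation (5) is immediate from the definitions. Together with (7), it gives

$$
e_j=\sum_{l=j}^{\ell-1}\Delta_lt_l+\tau\bar t_\ell .
$$

Therefore $At_j=(r_j-r_{j+1})/\Delta_j$. Substituting this in $v_j=(t_j-t_{j-1})/\varphi_j$, with $t_{-1}=0$, yields (8).

(c) We have $\|t_j\|^2\le9\ell+49\tau\le58\tau$ for $j<\ell$, and $\|\bar t_\ell\|^2\le18\ell$. The trace of (7) is thus at most $(116+18+1)\ell\tau$.

For the second bound, let $z=\sum_jz_jq_j+\xi f$ and $\sigma_j=\sum_{l\le j}\varphi_lz_l$. Since $\varphi_j\ge1$,

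$$
\|z\|^2\le4\sum_{j\le\ell}\sigma_j^2+\xi^2
\le8\sum_{j<\ell}(\sigma_j+\Gamma_j\xi)^2+4\sigma_\ell^2+(392\,\ell\tau+1)\xi^2\le400\,\langle z,A^{-1}z\rangle .
$$

(d) We have $e_\ell=\tau\bar t_\ell$. Hence $E_\ell=\tau$ and $E_0=\tau+\sum_{j<\ell}\Delta_j\le\tau+2\ell\le2\tau$. Since $t_\ell=\bar t_\ell+\Gamma f$ and $f\perp\bar t_\ell$, we get $I_\ell=-\tau\Gamma^2\le-\tau^2/16$. □

There are no defects at indices $j\ge\ell-w$, so (3) holds for $\ell-w\le j<\ell$. Moreover,

$$
\theta:=\frac{2\|A^{-1}\|}{|I_\ell|}\le\frac{4320\,\ell}{\tau}\le\frac12. \tag{9}
$$

Lemma 3.2 applies, and we use it to continue $e_j$ and $t_j$ for all $j>\ell$. By Lemmas 3.2(a) and 4.2(a), any two distinct $t_j$ whose indices differ by at most $w$ are $A$-orthogonal.

### 4.2. The perturbed run

Let $\mathcal T_i=\operatorname{span}\{t_{is},\dots,t_{is+s-1}\}$.

**Lemma 4.3.** *Let $1\le m\le p-1$. There is a run of Algorithm 2.1 with $\mathcal P_i=\mathcal T_i$ and $x^*-x_i=e_{is}$ for all $i\ge0$. In this run $F_i=0$ for $i\ne0,2p$. The matrices $F_0$ and $F_{2p}$ have rank one and $A$-norm at most $2^{1-p}$.*

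**Proof.** We use induction on $i$, and put $k=is$. The spaces $\mathcal T_{i-m},\dots,\mathcal T_i$ are mutually $A$-orthogonal, because $(m+1)s\le w$. Once $\mathcal P_i=\mathcal T_i$ is established, (5) gives

$$
\Pi_ie_k=\sum_{j=k}^{k+s-1}\Delta_jt_j=e_k-e_{k+s},
$$

as required. It remains to find $\widehat{\mathcal P}_i$ and $F_i$.

*Case $i=0$.* Here $v_j=q_j$ for $j\le s-2$. By (8), $\mathcal K_s(A,q_0)=\operatorname{span}\{q_0,\dots,q_{s-1}\}$. Thus $\widehat{\mathcal P}_i$ has the basis

$$
t_k,\ v_{k+1},\ \dots,\ v_{k+s-2},\ v_{k+s-1}-\eta f, \tag{10}
$$

with $k=0$ and $\eta=\delta_0$.

*Case $1\le i\le2p$.* Here $g_i=q_k$. Put

$$
\omega_0=q_k=v_k,\qquad \omega_j=\beta_kq_{k-j}+\beta_{k+1}q_{k+j}\quad(1\le j\le s-1).
$$

By Lemma 4.1(b),

$$
\omega_j=\beta_kv_{k-j}+\beta_{k+1}v_{k+j}, \tag{11}
$$

except that for $i=2p$ and $j=s-1$ the term $-\beta_k\delta_{2p-1}f$ must be added. Relations (8) and (11) and Lemma 4.1(a) give

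$$
A\omega_0=\alpha_k\omega_0-\omega_1,\qquad
A\omega_j=-\gamma_j\omega_{j-1}+\alpha_{k+j}\omega_j-\omega_{j+1}\quad(1\le j\le s-2), \tag{12}
$$

where $\gamma_1=\beta_k^2+\beta_{k+1}^2$ and $\gamma_j=1$ for $j\ge2$. Hence $\omega_0,\dots,\omega_{s-1}$ is a basis of $\mathcal K_s(A,g_i)$.

We have $v_k=t_k-t_{k-1}$. For $1\le j\le s-1$ we have $v_{k-j}\in\mathcal T_{i-1}$ and $v_{k+j}\in\mathcal T_i$. The vector $f$ is $A$-orthogonal to $\mathcal T_0,\dots,\mathcal T_i$. Therefore (2) shows that $\widehat{\mathcal P}_i$ has the basis (10), with $\eta=0$ for $i<2p$ and $\eta=\delta_{2p-1}/3$ for $i=2p$.

*Case $i>2p$.* For $j\ge k-s+1$ we have $r_j=\rho_j(t_j-t_{j-1})$ and $At_j=(r_j-r_{j+1})/\Delta_j$. By induction on $a\le s-1$, the vector $A^ar_k$ is a combination of $t_{k-a-1},\dots,t_{k+a}$, with a nonzero coefficient on $t_{k+a}$. Thus $\widehat{\mathcal P}_i=\mathcal T_i$.

*Choice of $F_i$.* When $\eta=0$, (10) is a basis of $\mathcal T_i$. We therefore take $F_i=0$ unless $i\in\{0,2p\}$.

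In these two cases, write an element of $\widehat{\mathcal P}_i$ as $\hat z=z-a\eta f$, where $z\in\mathcal T_i$ and $a$ is its last coordinate in (10). Define $F_i\hat z=a\eta f$, and let $F_i$ vanish on the $A$-orthogonal complement of $\widehat{\mathcal P}_i$. Then $(I+F_i)\widehat{\mathcal P}_i=\mathcal T_i$.

The coefficient of $t_{k+s-1}$ in $z$ is $a/\varphi_{k+s-1}$, and $\Delta_{k+s-1}\le1$. Hence $\|\hat z\|_A\ge\|z\|_A\ge|a|/3$. Since $|\eta|\le2^{1-p}\sqrt\tau$ and $\ell\ge18$,

$$
\|F_i\|_A\le\frac{3|\eta|}{\sqrt{\ell\tau}}\le2^{1-p}. \qquad\square
$$

The next lemma shows that the growth of the defect does not come from an ill conditioned iteration.

**Lemma 4.4.** *For $1\le i\le2p$, the smallest $A$-angle between $\mathcal K_s(A,g_i)$ and $\mathcal P_{i-1}$ is bounded below by an absolute constant. For $0\le i\le 2p$, the condition number of $(g_i\,|\,Ag_i\,|\dots|\,A^{s-1}g_i)$ is bounded by a function of $s$ alone.*

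**Proof.** Let $i\ge1$, $k=is$ and $z=\sum_ja_j\omega_j$. Put $\zeta_0^\pm=a_0$, $\zeta_s^\pm=0$ and

$$
\zeta_j^+=\beta_{k+1}a_j/\varphi_{k+j},\qquad \zeta_j^-=\beta_ka_j/\varphi_{k-j}\qquad(1\le j\le s-1).
$$

By (11), the components of $z$ in $\mathcal T_i$ and $\mathcal T_{i-1}$ have squared $A$-norms

$$
\Sigma_+=\sum_{j=0}^{s-1}\frac{(\zeta_j^+-\zeta_{j+1}^+)^2}{\Delta_{k+j}},\qquad
\Sigma_-=\sum_{j=0}^{s-1}\frac{(\zeta_j^--\zeta_{j+1}^-)^2}{\Delta_{k-j-1}} .
$$

A component along $f$ can only increase the angle. It therefore suffices to prove $\Sigma_-=O(\Sigma_+)$.

Write $\zeta_j^-=\lambda_j\zeta_j^+$, where $\lambda_0=1$, $\lambda_j=\beta_k\varphi_{k+j}/(\beta_{k+1}\varphi_{k-j})$ for $1\le j\le s-1$, and $\lambda_s=\lambda_{s-1}$. Then $\lambda_j=O(1)$. Also $\lambda_{j+1}-\lambda_j=O(1/s)$, except when $i=p$ and $j=0$, in which case $1/\Delta_{k-1}=O(1/s)$. Consequently

$$
\sum_{j=0}^{s-1}\frac{(\lambda_{j+1}-\lambda_j)^2}{\Delta_{k-j-1}}=O(1/s).
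$$

By Lemma 4.1(c), $\Delta_{k+j}=O(\Delta_{k-j-1})$, and the Cauchy–Schwarz inequality gives $(\zeta_j^+)^2\le2s\Sigma_+$. The claim now follows from

$$
\zeta_j^--\zeta_{j+1}^-=\lambda_j(\zeta_j^+-\zeta_{j+1}^+)+(\lambda_j-\lambda_{j+1})\zeta_{j+1}^+ .
$$

For the second assertion, the $\omega_j$ are orthogonal, with norms in $[1/s,5]$. By (12), the monomial basis is obtained from them by a triangular matrix with diagonal entries $\pm1$ and entries bounded in terms of $s$. For $i=0$, use (8) and the $q_j$ in the same way. □

### 4.3. The lower bound

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $s\ge2$, $m\ge1$, $0<u\le1/2$ and $L=m+\log_2(1/u)$, and suppose that $\kappa\ge Cs^2L^2$. Then there are a symmetric positive definite system of order at most $7sL$, with condition number at most $\kappa$, and a $u$-perturbed run of the $s$-step Orthomin($m$) method such that*

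$$
\|x^*-x_i\|_A\ \ge\ \frac12\exp\Big(-\frac{Cs^2L}{\kappa}\,i\Big)\|x^*-x_0\|_A\qquad\text{for all }i\ge0. \tag{13}
$$

*Every block of this run has rank $s$. Only two of the $F_i$ are nonzero, and both have rank one. The bounds of Lemma 4.4 hold up to and including the last perturbed iteration.*

**Proof.** Let $p$ be the least odd integer with $p\ge L$. Since $L\ge2$, we have $3\le p\le2L$. Also $p\ge m+1$ and $2^{1-p}\le u$.

Take $\tau=\kappa/(54000\,\ell)$. As $\ell\le6sL$, the hypothesis on $\kappa$ gives $\tau\ge8640\,\ell$ when $C$ is large enough. The matrix (7) has order $\ell+2\le7sL$. By Lemma 4.2(c), its condition number is at most $\kappa$.

Consider the run of Lemma 4.3. The sequence $E_j$ is decreasing, and $is\le\ell+w\lfloor i/p\rfloor$. Lemmas 3.2(b) and 4.2(d) and estimate (9) give

$$
\|x^*-x_i\|_A^2=E_{is}\ge(1-\theta)^{\lfloor i/p\rfloor}E_\ell\ge\tfrac12e^{-2\theta i/p}E_0 .
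$$

Finally, $\theta/p=O(\ell^2/(p\kappa))=O(s^2L/\kappa)$. □

**Corollary 4.1.** *Let $m=1$, $s\ge2$, $0<u\le1/2$ and $0<\varepsilon\le1/4$. Let $\mathcal N$ be the largest number of iterations needed to reduce the $A$-norm of the error by the factor $\varepsilon$, over all $u$-perturbed runs on systems with condition number at most $\kappa$.*

(a) *If $\kappa\ge Cs^2\log^2(1/u)$, the lower bound in (1) holds. If also $u\le1/(2\kappa)$, so does the upper bound.*

(b) *For every $C_1>0$ there is $c_1>0$, depending only on $C_1$, such that $\mathcal N\le C_1(\sqrt\kappa/s)\log(1/\varepsilon)$ implies $\log(1/u)\ge c_1\sqrt\kappa/s$.*

**Proof.** (a) Use (13), with $L\le2\log_2(1/u)$ and $\log(1/(2\varepsilon))\ge\frac12\log(1/\varepsilon)$. The upper bound follows from Lemma 2.1.

(b) If the hypothesis on $\kappa$ in (a) fails, the conclusion is immediate. Otherwise it follows from the lower bound in (1). □

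For example, fix $s\ge2$ and $\varepsilon\le1/4$, and let $u=\kappa^{-a}$ with fixed $a>5$. For large $\kappa$, the classical method needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations by Theorem 3.1. The $s$-step method can need a multiple of $\kappa/\log\kappa$. It then performs more global synchronizations than the method it was designed to replace.

## 5. Recursively updated products

To save products with $A$, one may carry a block $S_i$ in place of $AP_i$. Starting from $P_0=Q_0$ and $S_0=AQ_0$, the $s$-step CG method becomes

$$
\begin{aligned}
&B_i=-W_{i-1}^{-1}S_{i-1}^tQ_i,\qquad P_i=Q_i+P_{i-1}B_i,\qquad S_i=AQ_i+S_{i-1}B_i\qquad(i\ge1),\\
&W_i=P_i^tS_i,\qquad y_i=W_i^{-1}P_i^tg_i,\qquad x_{i+1}=x_i+P_iy_i,\qquad g_{i+1}=g_i-S_iy_i .
\end{aligned} \tag{14}
$$

An error in $P_i$ is no longer passed to $S_i$. One error is then enough to spoil the solution.

**Theorem 5.1.** *Let $s\ge2$, $0<u<1$, and let $p\ge3$ be odd. There are a symmetric positive definite system with $\operatorname{cond}(A)\le2592\,p^2s^2$ and a rank-one matrix $F$ with $\|F\|_A\le u$ having the following property. If $P_0$ is replaced by $(I+F)P_0$ and all other operations in (14) are exact, then, for any choice of bases, some $i\le2p$ satisfies*

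$$
g_i=0\qquad\text{and}\qquad \|x^*-x_i\|_A\ge\frac{2^p\,u}{864\sqrt p}\,\|x^*-x_0\|_A .
$$

*In particular, for $\kappa\ge Cs^2$ the amplification can be at least $c\exp(c\sqrt\kappa/s)$.*

**Proof.** Use the numbers of Lemma 4.1 with $\delta=2^{p-1}u/3$, so that $\delta_0=u/3$. Since $\delta_{2p-1}<0$, we have $\Gamma_j\ge\Gamma\ge\delta/4$ throughout block $2p-1$. The sum of $\Delta_j\Gamma_j$ over this block is thus at least $s\delta/36$. We can therefore choose $n\in\{(2p-1)s,\,2ps\}$ such that

$$
\Big|\sum_{j<n}\Delta_j\Gamma_j\Big|\ge\frac{s\delta}{72}. \tag{15}
$$

On $\operatorname{span}\{q_0,\dots,q_{n-1},f\}$, define

$$
A^{-1}=\sum_{j<n}\Delta_j\bar t_j\bar t_j^{\,t}+ff^t,\qquad b=q_0,\qquad x_0=0 .
$$

The estimates used for Lemma 4.2(c) give $\|A^{-1}\|\le18n^2$ and $\|A\|\le36$. Moreover, $x^*=\sum_{j<n}\Delta_j\bar t_j$ and $\|x^*\|_A^2\le2n\le4ps$.

The computations of Lemmas 4.2(b) and 4.3 apply with the defects deleted and $r_n$ replaced by zero. Thus the unperturbed method reaches $x^*$ in $n/s$ iterations. Its first Krylov block is spanned by $q_0,\dots,q_{s-1}$, and each later one by the corresponding vectors $\omega_j$. Denote its direction blocks by $P_i^0$.

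Define a linear functional by $\Phi(q_j)=d_j$ and $\Phi(f)=0$, and apply it to matrices column by column. Lemma 4.1(b) gives $\Phi(Q_i)=0$ for $1\le i<n/s$. Let $Fz=\Phi(z)f$ on the column space of $P_0^0$, and let $F$ vanish on its $A$-orthogonal complement. As in Lemma 4.3, $\|F\|_A\le3\delta_0=u$.

In the unperturbed run, $f$ is orthogonal to $g_i$ and to the columns of $Q_i$ and $S_i$. Induction in (14) shows that the perturbation leaves $B_i$, $S_i$, $W_i$, $y_i$ and $g_i$ unchanged, while

$$
P_i=P_i^0+f\,\Phi(P_i^0).
$$

At $i=n/s$ the computed residual is therefore zero, and

$$
x_i-x^*=\Phi(x^*)f=\Big(\sum_{j<n}\Delta_j\Gamma_j\Big)f .
$$

Since $\|f\|_A=1$, estimate (15) proves the bound. For the last assertion, take the largest odd $p$ with $2592\,p^2s^2\le\kappa$. □

## 6. Particular cases of the $s$-GOA

The $s$-GOA of [3] depends on two matrices $H$ and $K$. We take both symmetric positive definite, and put $N=A^tHA$. In terms of the error $e=x^*-x_i$, the method is (2) with the Krylov space $\mathcal K_s(KN,KNe)$ and the $N$-inner product. Perturbations and errors are then measured in the $N$-norm.

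Let $A_0$ be the matrix of Theorem 4.1, and suppose that $KN=A_0$ and $N=A_0^{\,a}$. The map $z\mapsto A_0^{(1-a)/2}z$ commutes with $A_0$ and is an isometry from the $A_0$-norm to the $N$-norm. It carries $u$-perturbed runs to $u$-perturbed runs. Hence (13) holds, under the same hypotheses, for each method in Table 1.

**Table 1.** Methods to which the lower bound applies.

| Algorithm | $H$ | $K$ | $A$ | $a$ | $\kappa$ bounds |
|---|---|---|---|---|---|
| $s$-Conjugate Gradient | $A^{-1}$ | $I$ | $A_0$ | 1 | $\operatorname{cond}(A)$ |
| $s$-Conjugate Residual | $I$ | $A^{-1}$ | $A_0$ | 2 | $\operatorname{cond}(A)$ |
| $s$-Normal Equation | $I$ | $I$ | $A_0^{1/2}$ | 1 | $\operatorname{cond}(A)^2$ |
| $s$-Minimal Error | $(AA^t)^{-1}$ | $A^tA$ | $A_0^{1/2}$ | 0 | $\operatorname{cond}(A)^2$ |

The first row is also an instance of the preconditioned method. The $s$-Biconjugate Gradient method of [3] reduces to it when $A=A_0$, the two initial residuals coincide, and its two direction blocks receive the same errors. The lower bound with $m=1$ therefore applies to that method too.

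## 7. Conclusions and future work

For every $s\ge2$, the recurrence that links successive blocks can amplify an error geometrically, although each iteration is well conditioned. The amplified error changes a conserved quantity of CG, and convergence then stays slow even in exact arithmetic. Under the hypotheses of Corollary 4.1, this determines the worst-case iteration count up to a factor $\log(1/u)$. Neither a better basis nor a fixed number of additional stored blocks restores the accelerated guarantee.

We have not closed the logarithmic gap in (1), and our constants are large and not optimized. It also remains to determine how often the instability is excited by random errors or by round-to-nearest arithmetic. Our lower bounds do not cover the formulation of [6–8], which rebuilds each block from two vectors at about twice the number of products with $A$. They do show that the choice between the two formulations affects stability as well as cost.

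## References

[1] A.T. Chronopoulos, C.W. Gear, $s$-step iterative methods for symmetric linear systems, J. Comput. Appl. Math. 25 (1989) 153–168.

[2] A.T. Chronopoulos, $s$-step iterative methods for (non)symmetric (in)definite linear systems, SIAM J. Numer. Anal. 28 (1991) 1776–1789.

[3] J.A. Alvarez-Dios, J.C. Cabaleiro, G. Casal, A generalization of $s$-step variants of gradient methods, J. Comput. Appl. Math. 236 (2012) 2938–2953.

[4] G.E. Forsythe, On the asymptotic directions of the $s$-dimensional optimum gradient method, Numer. Math. 11 (1968) 57–76.

[5] A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, Linear Algebra Appl. 113 (1989) 7–63.

[6] E. Carson, J. Demmel, A residual replacement strategy for improving the maximum attainable accuracy of $s$-step Krylov subspace methods, SIAM J. Matrix Anal. Appl. 35 (2014) 22–43.

[7] E. Carson, J. Demmel, Accuracy of the $s$-step Lanczos method for the symmetric eigenproblem in finite precision, SIAM J. Matrix Anal. Appl. 36 (2015) 793–819.

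[8] M. Hoemmen, Communication-avoiding Krylov subspace methods, Ph.D. Thesis, University of California, Berkeley, 2010.

[9] P. D'Ambra, M. Bernaschi, M.G. Carrozzo, S. Thomas, Scalable $s$-step preconditioned conjugate gradient with Chebyshev basis and Gauss–Seidel Gram solve, arXiv:2603.09790, 2026.

[10] E. Carson, Y. Ma, On the backward stability of $s$-step GMRES, arXiv:2409.03079, 2024.

[11] M.H. Gutknecht, Z. Strakoš, Accuracy of two three-term and three two-term recurrences for Krylov space solvers, SIAM J. Matrix Anal. Appl. 22 (2000) 213–229.

[12] S. Cools, E.F. Yetkin, E. Agullo, L. Giraud, W. Vanroose, Analyzing the effect of local rounding error propagation on the maximal attainable accuracy of the pipelined conjugate gradient method, SIAM J. Matrix Anal. Appl. 39 (2018) 426–450.

[13] S. Cools, J. Cornelis, W. Vanroose, Numerically stable recurrence relations for the communication hiding pipelined conjugate gradient method, arXiv:1902.03100, 2019.

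[14] H. Crowder, P. Wolfe, Linear convergence of the conjugate gradient method, IBM J. Res. Develop. 16 (1972) 431–433.

[15] M.J.D. Powell, Some convergence properties of the conjugate gradient method, Math. Programming 11 (1976) 42–49.

[16] A.V. Knyazev, I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, SIAM J. Matrix Anal. Appl. 29 (2007) 1267–1280.

[17] M.R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards 49 (1952) 409–436.

[18] Z. Strakoš, P. Tichý, On error estimation in the conjugate gradient method and why it works in finite precision computations, Electron. Trans. Numer. Anal. 13 (2002) 56–80.

[19] S. Karimi, S. Vavasis, A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent, arXiv:1712.09498, 2017.
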